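# The Exact Randomized Competitive Ratio of Renting Edge Computing Resources for Every Switch Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a service provider that rents one of two levels of edge computation in each time-slot, pays to change the level, and sends excess requests to the cloud. Madnaik, Moharir and Karamchandani bounded the competitive ratio of deterministic policies for this problem, but their bounds do not meet. We determine exactly the optimal ratio of randomized policies against an oblivious adversary, for all rents, capacities and switch costs. It is an explicit function of the loss fraction of a finite buffer fed by a Gilbert–Elliott process, and it is strictly below the ratio of every deterministic policy. This ratio permits an additive constant. When the switches needed to shut the service down are charged, we also find the least additive constant for every ratio, and hence the optimal ratio with no such constant. These optimal values remain the same for any number of linearly priced levels. For deterministic two-level policies, we determine the excess of the optimal ratio over 1 up to a factor of two.

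## 1 Introduction

Latency-sensitive services can rent computation on third-party edge servers close to their users. Requests beyond the rented capacity travel to the cloud and suffer a delay. More capacity reduces this delay but costs more rent, and each change of capacity has a price of its own. The provider has to make these choices before it sees the demand.

Madnaik, Moharir and Karamchandani [1] model this problem with two capacity levels. Their main theorem bounds the competitive ratio of the Better-Late-than-Never (BLTN) policy from above, and that of every deterministic policy from below. As the switch cost grows, the lower bound tends to 1 while the upper bound does not. Randomized policies are not covered. In this work we find the best ratio that any online policy can guarantee in their model.

### 1.1 Our Contributions

We propose a randomized policy called Random Threshold (RT). We prove that it has the optimal competitive ratio against an oblivious adversary for every choice of the parameters (Theorem 1). The policy and the lower bound both come from one optimal stopping problem for a two-state arrival process.

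When shutdown switches are charged, the value of this stopping problem is the least additive constant compatible with a given ratio. This yields the optimal ratio without an additive constant (Theorem 2).

For deterministic policies we sharpen the bounds of [1], and we show that randomization helps for every choice of the parameters (Theorem 3). Finally, we treat any number of linearly priced levels. If the lowest rent is positive, deterministic policies approach the randomized optimum as the levels become finely spaced (Theorem 4).

### 1.2 Related Work

Online service hosting has been studied with full hosting in [2], with partial hosting in [3], and with an emphasis on regret in [4]. The model closest to ours is that of [1], which we adopt.

With two levels, the problem resembles a two-state metrical task system [5], in which the current costs are seen before moving. For unrestricted costs the optimal ratios there are 3 for deterministic policies and 2 for randomized ones; see [5, 8]. The same constants appear in data center sizing [9, 10]. For generator scheduling, Lu et al. [6] obtain the optimal deterministic ratio $\min\{3-2\eta,1/\eta\}$, where $\eta$ is a price ratio. Randomized variants appear in [7, 8]. In our setting the level is chosen before the arrivals, and a single time-slot can cost as much as a switch. The optimal ratio therefore depends on the size of the switch cost, and these results do not determine it.

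Several of our tools come from earlier work.

- The clipped counter and the splitting of demand into layers are used in [6].
- Making the probability of a state a function of such a counter is familiar from [8, 11].
- Our deterministic lower bound uses the adversary of [5], which always penalizes the policy's current state. Our randomized lower bound follows Yao's method [14].
- Deriving a minimax policy from a random input that makes the player indifferent is an idea from sequential prediction [15, 16].
- The exponential profile in the proof of Theorem 2(b) comes from ski rental [12, 13].

The new step is to identify the worst-case arrival process and to show that its stopping problem solves the renting problem exactly.

## 2 Setting

In time-slot $t$, an arbitrary number $x_t$ of requests arrives. The level $r_t\in\{L,H\}$ is chosen knowing only $x_1,\dots,x_{t-1}$, and $r_0=L$. A policy may randomize. The adversary is *oblivious*, meaning that it fixes the arrivals without seeing the random choices.

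### 2.1 Cost Model and Constraints

There are three costs, as in [1].

- *Rent cost:* $c_L$ or $c_H$ per time-slot, with $0\le c_L<c_H$.
- *Service cost:* one unit for each request beyond the capacity $\kappa_L$ or $\kappa_H$ of the current level.
- *Switch cost:* $W_{LH}$ for moving up and $W_{HL}$ for moving down, with $W=W_{LH}+W_{HL}>0$.

Let $\Delta\kappa=\kappa_H-\kappa_L$ and $\Delta c=c_H-c_L$. Throughout we assume $\Delta\kappa>\Delta c$, since otherwise level $H$ is useless. Define
$$a=\Delta\kappa-\Delta c,\quad b=\Delta c,\quad \alpha=\frac{c_H}{a},\quad \beta=\frac{c_L}{b},\quad K=1+\alpha+\beta,\quad M=W+\Delta\kappa .$$
We read $1/\beta$ as $\infty$ when $c_L=0$.

The saving from being at level $H$ in time-slot $t$ is
$$d_t=\min\{x_t,\kappa_H\}-\min\{x_t,\kappa_L\}-b\in[-b,a].$$
A slot is *full* if $x_t=\kappa_H$, so that $d_t=a$. It is *empty* if $x_t=0$, so that $d_t=-b$.

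### 2.2 Performance Metrics

Let $C^{\mathcal P}(x)$ be the total cost of policy $\mathcal P$ on $x=(x_1,\dots,x_T)$. Suppose the service shuts down without notice after slot $T$. The *closed-out cost* also counts the switch to $r_{T+1}$, which has already been ordered, and a final return to $L$. With $f_t=\mathbf 1\{r_t=H\}$, it equals
$$\hat C^{\mathcal P}(x)=\sum_{t=1}^T\big[c_H+(1-f_t)d_t+(x_t-\kappa_H)^+\big]+W\sum_{t=1}^{T+1}(f_t-f_{t-1})^+. \tag{1}$$
Let $\hat C^{\rm OPT}(x)$ be its offline minimum. For $\rho\ge1$, the *additive term* of $\mathcal P$ is
$$A^{\mathcal P}(\rho)=\sup_x\big(\mathbb E\,\hat C^{\mathcal P}(x)-\rho\,\hat C^{\rm OPT}(x)\big),$$
where $x$ ranges over all finite sequences, including the empty one. The *competitive ratio* and the *strict ratio* are
$$\rho^{\mathcal P}=\inf\{\rho:A^{\mathcal P}(\rho)<\infty\},\qquad \hat\rho^{\mathcal P}=\inf\{\rho:A^{\mathcal P}(\rho)=0\}.$$
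Since $C\le\hat C\le C+W$, using $C$ in place of $\hat C$ does not change $\rho^{\mathcal P}$.

*Remark 1.* The definition in [1] has no additive constant, but the upper bound there needs one. Take $c_L=100$, $c_H=101$, $\Delta\kappa=102$ and $W_{LH}=W_{HL}=101$. That bound is then below $1.025$. On arrivals $(0,\kappa_H,\kappa_H)$, however, BLTN pays $504$ while the schedule $(L,H,H)$ pays $403$. We therefore compare with [1] in terms of $\rho^{\mathcal P}$. Lower bounds on $\rho^{\mathcal P}$ also hold under the definition in [1].

*Goal:* Find the smallest achievable values of $\rho^{\mathcal P}$, $\hat\rho^{\mathcal P}$ and $A^{\mathcal P}(\rho)$.

## 3 Policies

Write $[y]=\min\{W,\max\{0,y\}\}$. The *counter*, its *overflow* and its *underflow* are defined by $z_0=0$ and
$$z_t=[z_{t-1}+d_t],\qquad o_t=(z_{t-1}+d_t-W)^+,\qquad u_t=(-z_{t-1}-d_t)^+ .$$
Thus $z_t$ is the content of a buffer of size $W$, and $z_t-z_{t-1}=d_t-o_t+u_t$.

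### 3.1 Better Late than Never (BLTN)

In this notation, BLTN [1, Algorithm 1] starts at $L$, moves to $H$ after a slot with $o_t>0$, and moves to $L$ after a slot with $u_t>0$. Its internal variable equals $z_t$ at level $L$ and $W-z_t$ at level $H$.

### 3.2 Random Threshold (RT)

RT is built from a *test process* with two modes, $\uparrow$ and $\downarrow$. Each step of the process either emits one slot or changes the mode.

- In mode $\uparrow$, it emits a full slot with probability $W/(W+a)$, and otherwise changes to $\downarrow$.
- In mode $\downarrow$, it emits an empty slot with probability $W/(W+b)$, and otherwise changes to $\uparrow$.

The counter is updated at each emitted slot. Fix a target ratio $\rho=1+\gamma\ge1$. A slot with saving $d$, emitted when the counter is $z$, earns the reward
$$h(z,d)=\rho\,(z+d-W)^+-\gamma\,(c_H+d).$$
Let $U_\rho(z)$ and $D_\rho(z)$ be the suprema of the expected total reward over bounded stopping times, starting from $(z,\uparrow)$ and $(z,\downarrow)$ respectively. Stopping at once is allowed. When these values are finite, set
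$$p(z)=\frac{(U_\rho(z)-D_\rho(z))^+}{W}.$$
Lemma 4 shows that $p$ is nondecreasing with values in $[0,1]$.

**Algorithm 1: RT$(\rho)$**

1. Draw $\Theta$ uniformly from $(0,1]$, once, and set $z=0$.
2. Before each time-slot, choose $H$ if $\Theta\le p(z)$, and $L$ otherwise.
3. After the arrivals, independently set $\tilde d_t=a$ with probability $(d_t+b)/\Delta\kappa$, and $\tilde d_t=-b$ otherwise. Update $z\leftarrow[z+\tilde d_t]$.

If $a,b,W$ are integers, the counter takes at most $W+1$ values. Then $p$ can be tabulated by a linear program with $2(W+1)$ variables (Lemma 4), after which each slot takes constant time.

### 3.3 An Illustration

Let $c_L=400$, $c_H=600$, $\kappa_L=300$, $\kappa_H=700$ and $W=600$. The optimal ratio turns out to be $21/19$, and for this ratio we have:

| $z$ | 0 | 200 | 400 | 600 |
|---|---|---|---|---|
| $19\,U_\rho(z)$ | 2400 | 4800 | 7800 | 11400 |
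| $19\,D_\rho(z)$ | 0 | 600 | 1800 | 3600 |
| $p(z)$ | $4/19$ | $7/19$ | $10/19$ | $13/19$ |

Consider four slots with 900 requests followed by four with 200. The counter reads $200,400,600,600,400,200,0,0$. With $\Theta=1/2$, RT rents $H$ in slots 3 to 6, whereas BLTN does so in slots 5 to 8.

## 4 Main Results and Discussion

For $s,s'>0$, let
$$R(s,s')=\min\Big\{\frac1\alpha,\ \frac1\beta,\ \frac{s+s'}{W+\alpha s+\beta s'}\Big\}.$$
The two bounds in [1, Theorem 1] can then be written as
$$\rho^{\rm BLTN}\le1+\frac{2W+\Delta\kappa}{KW},\qquad \rho^{\mathcal P}\ge1+R(a,b)\quad\text{for deterministic }\mathcal P. \tag{2}$$

The slots emitted by the test process form a two-state Markov chain, that is, a Gilbert–Elliott process. A full slot is followed by an empty one with probability $a/M$, and an empty slot by a full one with probability $b/M$. Its *loss fraction* is the almost sure limit
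$$\ell=\lim_{T\to\infty}\frac{\sum_{t\le T}o_t}{\sum_{t\le T}d_t^+},$$
which depends only on $a$, $b$ and $W$.

**Theorem 1.** *Let*
$$\rho^*=\frac{K}{K-\ell}.$$

*(a) The policy* RT$(\rho^*)$ *satisfies, for every $x$,*
$$\mathbb E\,\hat C^{\rm RT}(x)\le\rho^*\hat C^{\rm OPT}(x)+(\rho^*-1)\beta W .$$

*(b) Every online policy $\mathcal P$, randomized or not, has $\rho^{\mathcal P}\ge\rho^*$.*

*(c) We have $\ell\le M/(M+W)$, and*
$$\ell=\frac{2W+\Delta\kappa+\varepsilon}{4W+\Delta\kappa}\qquad\text{for some}\quad 0\le\varepsilon\le\frac{a^2+b^2}{4W}.$$
*If $a=b$ and $W/a$ is an integer, then $\varepsilon=0$. If $W\le\max\{a,b\}$, then with $g=\min\{a,b\}$ and $n=\lfloor W/g\rfloor$,*
$$\ell=\Big(1-\frac gM\Big)^n\,\frac{ng+\Delta\kappa}{M}.$$

Parts (a) and (b) match for every $W$. The additive term in (a) is less than $W$. Part (c) gives
$$\rho^*\le1+\frac{W+\Delta\kappa}{KW},$$
which is always below the upper bound in (2).

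Our next result gives the exact trade-off between the ratio and the additive term.

**Theorem 2.** *For the closed-out cost, the following hold.*

*(a) For every $\rho\ge1$,*
$$\min_{\mathcal P}A^{\mathcal P}(\rho)=U_\rho(0).$$
*This value is finite exactly when $\rho\ge\rho^*$, and* RT$(\rho)$ *then attains it. The optimal strict ratio $\hat\rho^*$ is the least $\rho$ with $U_\rho(0)=0$.*

*(b) If $c_L=0$, then $\hat\rho^*=\rho^*$. In general, as $W\to\infty$ with the other parameters fixed,*
$$\hat\rho^*=\frac{\Gamma}{\Gamma-1}+O(1/W),\qquad \Gamma=\min_{0\le\theta\le1}\big\{(1+\alpha)e^\theta+K(1-\theta)\big\}.$$

The choice $\theta=0$ gives $2K/(2K-1)$, the limit of $\rho^*$. If $c_L>0$, the minimizer is positive, so the two optimal ratios have different limits. If $K\ge e(1+\alpha)$, the minimizer is $\theta=1$, and the limit is the two-option ski-rental ratio of [13].

We now turn to deterministic policies.

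**Theorem 3.** *Let $\bar a=\max\{a,W\}$ and $\bar b=\max\{b,W\}$.*

*(a) One of BLTN, always-$L$ and always-$H$ has competitive ratio at most $1+R(W+a,W+b)$.*

*(b) Every deterministic policy has $\rho^{\mathcal P}\ge1+R(\bar a,\bar b)$.*

*(c) $\rho^*<1+R(\bar a,\bar b)$.*

The function $R$ is nondecreasing in both arguments. Hence (b) is never weaker than the lower bound in (2), while (a) is strictly smaller than the upper bound. Moreover, $R(W+a,W+b)\le2R(\bar a,\bar b)$. Both $R(W+a,W+b)$ and $R(\bar a,\bar b)$ tend to $\min\{1/\alpha,1/\beta,2/K\}$ as $W\to\infty$. For $c_L=0$, the resulting limiting ratio is that of [6] with $\eta=\alpha/(1+\alpha)$.

Finally, a *linearly priced menu* consists of levels $0=\phi_0<\dots<\phi_m=1$. Level $\phi$ has capacity $\kappa_L+\phi\Delta\kappa$ and rent $c_L+\phi\Delta c$. Moving from $\phi$ to $\phi'$ costs $W_{LH}(\phi'-\phi)^++W_{HL}(\phi-\phi')^+$. The offline optimum may also use the whole menu.

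**Theorem 4.** *For every linearly priced menu, the following hold.*

*(a) The least additive term at ratio $\rho$ is again $U_\rho(0)$. In particular, the optimal ratios are $\rho^*$ and $\hat\rho^*$.*

*(b) If $c_L>0$ and $w=\max_j(\phi_j-\phi_{j-1})$, some deterministic policy has competitive ratio at most $\rho^*+w\max\{a,b\}/c_L$.*

## 5 Numerical Comparison

The table evaluates the formulas above, with intervals rounded outwards. Its first row uses the default simulation parameters of [1].

| $(c_L,c_H,\Delta\kappa,W)$ | Deterministic optimum, by (2) | Deterministic optimum, by Theorem 3 | $\rho^*$ |
|---|---|---|---|
| $(300,600,400,600)$ | $[1.166,\,1.334]$ | $7/6$ | $[1.076,\,1.080]$ |
| $(400,600,400,600)$ | $[1.250,\,1.445]$ | $4/3$ | $21/19\approx1.105$ |
| $(10,20,30,1000)$ | $[1.029,\,1.677]$ | $[1.666,\,1.670]$ | $[1.2017,\,1.2019]$ |

## 6 Conclusion

Against an oblivious adversary, the best competitive ratio for renting edge computation is $K/(K-\ell)$. A random threshold on one counter attains it, and a Gilbert–Elliott process shows that it cannot be improved.

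We have not determined the exact deterministic optimum for every finite $W$, or the optimal strict ratio when shutdown switches are free. Our guarantees are worst-case ones, and we do not claim to improve the i.i.d. results of [1].

## References

1. Madnaik, A., Moharir, S., Karamchandani, N.: Renting edge computing resources for service hosting. arXiv:2207.14690 (2022)
2. Narayana, V.C.L., Moharir, S., Karamchandani, N.: On renting edge resources for service hosting. ACM TOMPECS 6(2) (2021)
3. Narayana, V.C.L., Agarwala, M., Karamchandani, N., Moharir, S.: Online partial service hosting at the edge. ICCCN (2021)
4. Prakash, R.S., Karamchandani, N., Moharir, S.: On the regret of online edge service hosting. arXiv:2303.06851 (2023)
5. Borodin, A., Linial, N., Saks, M.: An optimal on-line algorithm for metrical task system. J. ACM 39(4) (1992)
6. Lu, L., Tu, J., Chau, C.-K., Chen, M., Lin, X.: Online energy generation scheduling for microgrids with intermittent energy sources and co-generation. SIGMETRICS (2013)
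7. Hajiesmaili, M.H., Chau, C.-K., Chen, M., Huang, L.: Online microgrid energy generation scheduling revisited: The benefits of randomization and interval prediction. e-Energy (2016)
8. Zhai, J., Chau, S.C.-K., Chen, M.: Stay or switch: Competitive online algorithms for energy plan selection in energy markets with retail choice. e-Energy (2019)
9. Bansal, N., Gupta, A., Krishnaswamy, R., Pruhs, K., Schewior, K., Stein, C.: A 2-competitive algorithm for online convex optimization with switching costs. APPROX (2015)
10. Albers, S., Quedenfeld, J.: Optimal algorithms for right-sizing data centers. arXiv:1807.05112 (2018)
11. Bartal, Y., Blum, A., Burch, C., Tomkins, A.: A polylog(n)-competitive algorithm for metrical task systems. STOC (1997)
12. Karlin, A., Manasse, M., McGeoch, L., Owicki, S.: Competitive randomized algorithms for nonuniform problems. Algorithmica 11 (1994)
13. Lotker, Z., Patt-Shamir, B., Rawitz, D.: Ski rental with two general options. Inf. Process. Lett. 108(6) (2008)
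14. Yao, A.C.-C.: Probabilistic computations: Toward a unified measure of complexity. FOCS (1977)
15. Cover, T.M.: Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory (1965)
16. Gravin, N., Peres, Y., Sivan, B.: Towards optimal algorithms for prediction with expert advice. SODA (2016)

# Appendix

## 7 Proof Outlines

### 7.1 Proof Outline for Theorems 1 and 2

The offline cost is the cost of always-$L$ minus the total overflow (Lemma 1). On the test process, no online policy beats always-$L$ in expectation, however the process is stopped (Lemma 3). So every additive term is at least $U_\rho(0)$.

Conversely, $U_\rho$ is convex, which makes $p$ monotone (Lemma 4). The optimal stopping equations then show that $\min\{U_\rho,D_\rho\}$ is a potential function for RT (Lemma 5). A renewal argument identifies when $U_\rho$ is finite (Lemma 6). The explicit estimates come from substituting test functions into a martingale identity (Lemma 2).

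### 7.2 Proof Outline for Theorems 3 and 4

We analyze BLTN one up-and-down cycle at a time, and we compare an arbitrary deterministic policy with three offline schedules. For a menu, we run one copy of RT for each layer of capacity. Shared randomness keeps the copies ordered.

## 8 Proofs

The term $(x_t-\kappa_H)^+$ in (1) is common to all schedules. It vanishes in our lower bounds and only helps in our upper bounds, so we omit it. Costs are then functions of $d=(d_1,\dots,d_T)$, and our upper bounds hold for all real $d_t\in[-b,a]$.

We drop the subscript $\rho$ when it is fixed. For a stopping time $\tau$ of the test process, $N$ denotes the number of slots emitted in its $\tau$ steps. Rewards are bounded, so by dominated convergence $U$ and $D$ do not change if all stopping times of finite mean are allowed.

### 8.1 Proof of Theorem 1

**Lemma 1.** *We have $\hat C^{\rm OPT}=\sum_t(c_H+d_t-o_t)$. Consequently,*
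$$\sum_t h(z_{t-1},d_t)=\sum_t(c_H+d_t)-\rho\,\hat C^{\rm OPT}. \tag{3}$$

*Proof.* Let $w_L(t)$ and $w_H(t)$ be the minima of (1) over the first $t$ slots, subject to $f_{t+1}=0$ and $f_{t+1}=1$ respectively. Then $w_L(0)=0$, $w_H(0)=W$, and
$$\begin{aligned}
w_L(t)&=c_H+\min\{w_L(t-1)+d_t,\ w_H(t-1)\},\\
w_H(t)&=c_H+\min\{w_L(t-1)+d_t+W,\ w_H(t-1)\}.
\end{aligned}$$
Suppose $w_H(t-1)-w_L(t-1)=W-z_{t-1}$. Then $w_L$ increases by $c_H+d_t-o_t$ and $w_H$ by $c_H-u_t$. Hence $w_H(t)-w_L(t)=W-z_t\ge0$. By induction, the optimum is $w_L(T)$ and has the stated value. ∎

**Lemma 2.** *Let $F_\uparrow,F_\downarrow$ be bounded functions on $[0,W]$. Put $\pi=(F_\uparrow-F_\downarrow)/W$ and*
$$\begin{aligned}
G(z,a)&=F_\uparrow([z+a])-F_\uparrow(z)-a\pi(z),\\
G(z,-b)&=F_\downarrow([z-b])-F_\downarrow(z)+b\pi(z).
\end{aligned}$$
*For every stopping time of finite mean,*
$$\mathbb E\sum_{t\le N}G(z_{t-1},d_t)=\mathbb E\,F(\text{final state})-F(\text{initial state}).$$

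*Proof.* Consider $F(\text{current state})$ minus the sum of $G$ over the slots emitted so far. In mode $\uparrow$, it changes by $a\pi(z)$ with probability $W/(W+a)$, and by $-W\pi(z)$ otherwise. In mode $\downarrow$, it changes by $-b\pi(z)$ with probability $W/(W+b)$, and by $W\pi(z)$ otherwise. It is therefore a martingale with bounded increments, and optional stopping applies. ∎

The next lemma gives the lower bound.

**Lemma 3.** *Every online policy satisfies $A^{\mathcal P}(\rho)\ge U_\rho(0)$. This holds even if the policy may choose $f_t\in[0,1]$ in (1).*

*Proof.* Run the test process from $(0,\uparrow)$, independently of the policy's randomness. Suppose that $k$ slots have been emitted after $n$ steps, and put
$$Y_n=\sum_{t\le k}f_td_t+Wf_{k+1}\mathbf 1\{\text{mode is}\uparrow\}-W\sum_{t\le k+1}(f_t-f_{t-1})^+ .$$
Then $Y_0=0$. Write $f=f_{k+1}$.

- In mode $\uparrow$, an emission changes $Y$ by at most $af$, and a mode change by $-Wf$.
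- In mode $\downarrow$, an emission changes $Y$ by at most $-bf$, and a mode change by $Wf$.

The expected change is nonpositive in both modes, so $\mathbb EY_\tau\le0$ for every bounded stopping time $\tau$. By (1), $\hat C^{\mathcal P}\ge\sum_{t\le N}(c_H+d_t)-Y_\tau$. Together with (3), this gives
$$A^{\mathcal P}(\rho)\ge\mathbb E\big[\hat C^{\mathcal P}-\rho\,\hat C^{\rm OPT}\big]\ge\mathbb E\sum_{t\le N}h(z_{t-1},d_t).$$
Take the supremum over $\tau$. ∎

**Lemma 4.** *Suppose $U$ and $D$ are finite. Then they are convex, nondecreasing and $\rho$-Lipschitz, and*
$$\begin{aligned}
U(z)&=\max\Big\{0,\ \frac{W\big(h(z,a)+U([z+a])\big)+aD(z)}{W+a}\Big\},\\
D(z)&=\max\Big\{0,\ \frac{W\big(h(z,-b)+D([z-b])\big)+bU(z)}{W+b}\Big\}.
\end{aligned} \tag{4}$$
*They form the least pair satisfying (4) with "$\ge$" in place of "$=$". The function $p$ is nondecreasing, takes values in $[0,1]$, and satisfies*
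$$h(z,a)-ap(z)\le U(z)-U([z+a]). \tag{5}$$
*Finally, $U(0)\le\gamma\beta W$.*

*Proof.* Let $U^{(n)},D^{(n)}$ be the values when at most $n$ steps are allowed. They arise from $(0,0)$ by iterating the right side of (4), and they increase to $U,D$. This proves (4). The iteration is monotone, which proves minimality.

Let $\mathcal K$ be the class of convex, nondecreasing, $\rho$-Lipschitz functions on $[0,W]$. For $F\in\mathcal K$, the extension
$$\bar F(y)=F([y])+\rho(y-W)^+$$
has the same three properties on $\mathbb R$. Also,
$$h(z,d)+F([z+d])=\bar F(z+d)-\gamma(c_H+d).$$
The class $\mathcal K$ is closed under convex combinations, maxima and finite pointwise limits. Hence all the iterates, and $U$ and $D$, lie in $\mathcal K$.

Define
$$q(z)=\frac{h(z,a)+U([z+a])-U(z)}a=\frac{\bar U(z+a)-\bar U(z)}a-\gamma(1+\alpha).$$
By convexity $q$ is nondecreasing, and $q(W)=1-\gamma\alpha\le1$. The first equation of (4) gives $Wq(z)\le U(z)-D(z)$, with equality if $U(z)>0$. If $U(z)=0$, both sides are nonpositive. Thus $p=q^+$, which proves (5) and the other claims about $p$.

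Let $\delta=\min\{U(0),D(0)\}$. The pair $(U-\delta,D-\delta)$ is nonnegative and satisfies (4) with "$\ge$". Minimality forces $\delta=0$. If $U(0)=0$, the last claim is clear. Otherwise $D(0)=0$, and the second equation at $z=0$ gives $bU(0)\le\gamma c_LW$. ∎

The next lemma gives the matching upper bound.

**Lemma 5.** *If $U$ and $D$ are finite, then* RT$(\rho)$ *satisfies $\mathbb E\,\hat C^{\rm RT}(d)\le\rho\,\hat C^{\rm OPT}(d)+U(0)$ for every $d$.*

*Proof.* First let every $d_t$ lie in $\{a,-b\}$, so that $\tilde d=d$. Because the same $\Theta$ is used throughout, (1) and (3) give
$$\mathbb E\,\hat C^{\rm RT}-\rho\,\hat C^{\rm OPT}=Wp(0)+\sum_t\Big[h(z_{t-1},d_t)-p(z_{t-1})d_t+W\big(p(z_t)-p(z_{t-1})\big)^+\Big].$$
Let $\Phi=U-Wp=\min\{U,D\}$, which is nonnegative and nondecreasing. Write $z=z_{t-1}$ and $z'=z_t$. We show that the bracket is at most $\Phi(z)-\Phi(z')$.

*Case 1: $d_t=a$.* Here $p(z')\ge p(z)$. By (5), the bracket is at most
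$$U(z)-U(z')+W(p(z')-p(z))=\Phi(z)-\Phi(z').$$

*Case 2: $d_t=-b$ and $U(z)\ge D(z)$.* Here $p(z')\le p(z)$, so the bracket is $h(z,-b)+b(U(z)-D(z))/W$. By (4), this is at most $D(z)-D(z')\le\Phi(z)-\Phi(z')$.

*Case 3: $d_t=-b$ and $U(z)<D(z)$.* Here $p(z)=p(z')=0$. The bracket is $-\gamma c_L\le0\le\Phi(z)-\Phi(z')$.

Summing over $t$ bounds the whole expression by $Wp(0)+\Phi(0)=U(0)$.

Now let $d$ be arbitrary. RT makes the same decisions on $d$ as it does on $\tilde d$. The variable $\tilde d_t$ has mean $d_t$ and is independent of $f_t$. Hence the expected cost of RT is the same on $d$ and on $\tilde d$. Using an optimal schedule for $d$ on the input $\tilde d$ shows that $\mathbb E\,\hat C^{\rm OPT}(\tilde d)\le\hat C^{\rm OPT}(d)$. Apply the first part to $\tilde d$ and take expectations. ∎

From any state, the test process reaches $(0,\downarrow)$ within $\lceil W/b\rceil+1$ steps with probability bounded away from zero. So the expected hitting time is at most a constant $\bar\tau$.

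Call the steps between consecutive visits to $(0,\downarrow)$ a *tour*. Tours are i.i.d. with finite mean length. Write $\langle\cdot\rangle$ for the expected sum of a quantity over the slots of one tour.

Lemma 2 with $F_\uparrow=W$ and $F_\downarrow=0$ gives $\langle d\rangle=0$. Put $S=\langle d^+\rangle=\langle d^-\rangle>0$, where $d^-=(-d)^+$. The counter returns to zero in each tour, so $\langle o\rangle=\langle u\rangle$. By the strong law of large numbers, the limit defining $\ell$ exists, and
$$\langle o\rangle=\langle u\rangle=\ell S. \tag{6}$$

**Lemma 6.** *If $\rho<\rho^*$, then $U(0)=\infty$. If $\rho\ge\rho^*$, then $U$ and $D$ are finite.*

*Proof.* The quantity $c_H+d$ equals $(1+\alpha)a$ in a full slot and $\beta b$ in an empty one. So $\langle c_H+d\rangle=KS$, and
$$\langle h\rangle=\big(\rho\ell-(\rho-1)K\big)S.$$
Since $\ell\le1<K$, this is positive exactly when $\rho<\rho^*$. In that case, stopping after $k$ tours gives an expected reward that tends to infinity with $k$.

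Now let $\langle h\rangle\le0$. Take any starting state and any bounded stopping time $\tau$. Let $\tau'$ be the first visit to $(0,\downarrow)$ at or after $\tau$.

The steps up to $\tau'$ consist of an initial passage to $(0,\downarrow)$ and a bounded number of complete tours. Whether a tour is included is known when it begins. The tours therefore contribute a nonpositive expected reward. The initial passage and the steps between $\tau$ and $\tau'$ each have expected length at most $\bar\tau$. Hence the expected reward at $\tau$ is at most $2\bar\tau\sup|h|$. ∎

*Proof of Theorem 1(a) and (b).* Part (a) follows from Lemmas 4, 5 and 6 with $\rho=\rho^*$. Part (b) follows from Lemmas 3 and 6. ∎

*Proof of Theorem 1(c).* Apply Lemma 2 to one tour, with $F_\downarrow(z)=z^2/2$ and $F_\uparrow(z)=z^2/2+Wz$. Then $\pi(z)=z$ and $\langle G\rangle=0$. Let $v_t=|z_t-z_{t-1}|$.

In a full slot, $v+o=a$, and $z=W-v$ whenever $o>0$. So
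$$G=Wv+\tfrac12v^2-oz=W(v-o)+\tfrac12v(a+o).$$
In an empty slot, $v+u=b$, and $z=v$ whenever $u>0$. So
$$G=\tfrac12v^2+uz=\tfrac12v(b+u).$$
By (6), the expected sum of $v$ over the full slots of a tour is $(1-\ell)S$. The same holds for the empty slots. With $\varepsilon=\langle v(o+u)\rangle/S\ge0$, we obtain
$$2W(1-2\ell)+(1-\ell)\Delta\kappa+\varepsilon=0 .$$
This is the stated formula for $\ell$. Since $o\le a$ and $u\le b$, we have $\varepsilon\le(1-\ell)\Delta\kappa$, which gives $\ell\le M/(M+W)$.

The product $vo$ is at most $a^2/4$, and it is positive at most once during each stay in mode $\uparrow$. Likewise, $vu$ is at most $b^2/4$, and it is positive at most once during the following stay in mode $\downarrow$.

Each step in mode $\uparrow$ adds $aW/(W+a)$ to $\sum d^+$ in expectation, and ends the stay with probability $a/(W+a)$. So a tour contains $S/W$ stays in mode $\uparrow$ on average. This proves $\varepsilon\le(a^2+b^2)/(4W)$. If $a=b$ and $W/a$ is an integer, the counter stays on multiples of $a$, and $v(o+u)=0$ in every slot.

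Finally, let $a\ge\max\{b,W\}$. Every full slot sets the counter to $W$. A subsequent maximal run of $Q$ empty slots has total underflow $(bQ-W)^+$. These run lengths are i.i.d., with $\mathbb P(Q>k)=(1-b/M)^k$ and $\mathbb E[bQ]=M$. By (6), $\ell$ is also the limit of $\sum u_t/\sum d_t^-$. With $n=\lfloor W/b\rfloor$, memorylessness gives
$$\ell=\frac{\mathbb E(bQ-W)^+}{M}=\Big(1-\frac bM\Big)^n\,\frac{nb+M-W}{M}.$$
If $b\ge\max\{a,W\}$, apply the same argument to overflows in runs of full slots. ∎

### 8.2 Proof of Theorem 2

*Part (a).* The first two claims follow from Lemmas 3, 5 and 6. By (3), $U_\rho(0)$ is a supremum of nonincreasing affine functions of $\rho$. It vanishes for $\rho\ge1+1/\alpha$, because then $h\le0$. So a least $\rho$ with $U_\rho(0)=0$ exists, and it is the optimal strict ratio.

*Part (b).* If $c_L=0$, the additive term in Theorem 1(a) vanishes, so $\hat\rho^*=\rho^*$. In this case $\Gamma=2K$, and the limit follows from $\ell=1/2+O(1/W)$.

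Let $c_L>0$. The minimizer defining $\Gamma$ is $\theta=\min\{1,\ln(K/(1+\alpha))\}$. Take $\gamma=1/(\Gamma-1)$ and $\rho=1+\gamma$. With $y=z/W$, define
$$\pi(z)=\gamma\Big[(1+\alpha)\big(e^{\min\{y,\theta\}}-1\big)+K(y-\theta)^+\Big],$$
$$F_\downarrow(z)=\tfrac12\gamma KW\big((y-\theta)^+\big)^2,\qquad F_\uparrow=F_\downarrow+W\pi .$$
These functions are nonnegative and vanish at $0$, and $\pi$ is $(\gamma K/W)$-Lipschitz. We have $\pi\le\gamma\beta$ for $y\le\theta$ and $\pi\ge\gamma\beta$ for $y>\theta$. Direct calculation gives
$$F_\downarrow'=(\pi-\gamma\beta)^+,\qquad F_\uparrow'=\pi+\gamma(1+\alpha),\qquad \pi(W)=\rho-\gamma(1+\alpha).$$

Let $G$ be as in Lemma 2. In a full slot with overflow $o$,
$$h(z,a)+G(z,a)=o\,\big(\pi(W)-\pi(z)\big)+O(1/W)=O(1/W),$$
since $o>0$ implies $W-z<a$. In an empty slot,
$$h(z,-b)+G(z,-b)=-b\,\big(\gamma\beta-\pi(z)\big)^++O(1/W).$$
This also holds for $z<b$, because $F_\downarrow'(0)=0$. Both error terms are at most $B/W$ in absolute value, for some $B$ independent of $z$ and $W$.

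Start from $(0,\uparrow)$, and note that $\hat C^{\rm OPT}\ge c_LN$. For every bounded stopping time, Lemma 2 gives $\mathbb E\sum G\ge0$. Therefore
$$\mathbb E\sum_{t\le N}h\le\frac{B}{c_LW}\,\mathbb E\,\hat C^{\rm OPT}.$$
By (3) and part (a), $\hat\rho^*\le\rho+B/(c_LW)$.

Conversely, stop when the mode is first $\downarrow$ with $z\le\theta W$. This time has finite mean, and $F$ vanishes at the final state, so $\mathbb E\sum G=0$. Every empty slot before stopping starts from $z>\theta W$. Therefore
$$\mathbb E\sum_{t\le N}h\ge-\frac{B}{c_LW}\,\mathbb E\,\hat C^{\rm OPT},$$
and $\mathbb E\,\hat C^{\rm OPT}>0$. By (3) and part (a), $\hat\rho^*\ge\rho-B/(c_LW)$. ∎

### 8.3 Proof of Theorem 3

The number $R(s,s')$ is the largest $\gamma\le\min\{1/\alpha,1/\beta\}$ such that
$$(1-\gamma\alpha)s+(1-\gamma\beta)s'\ge\gamma W. \tag{7}$$
In particular, $R$ is nondecreasing in both arguments.

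*Part (a).* Every schedule pays at least $\min\{c_H,c_H+d_t\}$ in slot $t$. So always-$L$ has ratio at most $1+1/\alpha$, and always-$H$ has ratio at most $1+1/\beta$. It remains to treat the case where $\gamma=R(W+a,W+b)$ equals the third term in its definition. Then (7) holds with equality at $(W+a,W+b)$.

Divide the run of BLTN into frames, each starting at level $L$ with $z=0$. A frame has a low part ending with its first overflow $o\le a$, followed by a high part ending with the next underflow $u\le b$. Put $s=W+o$ and $s'=W+u$.

Following Lemma 1, charge the optimum $c_H+d_t-o_t$ in slot $t$. BLTN exceeds this charge by $o$ in the low part. In the high part, $\sum(d_t-o_t)=-s'$, so BLTN exceeds the charge by $W+s'$, including its switches. The total excess is $s+s'$.

In the low part, the charge is $W+\sum(c_H-u_t)$. There, $\sum d_t^+\ge\sum(d_t+u_t)=s$. So at least $s/a$ slots have $d_t>0$, and hence $u_t=0$. The other summands are nonnegative, so the charge is at least $W+\alpha s$.

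In the high part, $d_t-o_t\ge-b$. So there are at least $s'/b$ slots, each charged at least $c_L$.

The frame is thus charged at least $W+\alpha s+\beta s'$. Since $s\le W+a$ and $s'\le W+b$, the equality in (7) gives
$$s+s'\le\gamma(W+\alpha s+\beta s').$$
An unfinished last frame has excess at most $2W+a$. Summing over frames proves (a).

*Part (b).* For $T$ slots, send a full slot when the policy is at $L$ and an empty slot when it is at $H$. Let $s$ be $a$ times the number of full slots, and let $s'$ be $b$ times the number of empty slots. Let $k$ be the number of $t\le T$ with $f_t>f_{t-1}$. Then
$$\hat C^{\mathcal P}\ge(1+\alpha)s+(1+\beta)s'+kW .$$
Compare with always-$L$, always-$H$, and the schedule opposite to that of $\mathcal P$. With $\mu=\min\{s,s',kW\}$, this gives
$$\hat C^{\rm OPT}\le\alpha s+\beta s'+\mu+W .$$
There are at least $k-1$ full slots and at least $k$ empty ones. Hence
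$$s+a\ge\max\{\mu,ka\}\ge\mu\bar a/W,\qquad s'\ge\max\{\mu,kb\}\ge\mu\bar b/W.$$
For $\gamma=R(\bar a,\bar b)$, it follows that
$$\hat C^{\mathcal P}-(1+\gamma)\hat C^{\rm OPT}\ge\frac\mu W\big[(1-\gamma\alpha)\bar a+(1-\gamma\beta)\bar b-\gamma W\big]-a-(1+\gamma)W .$$
The bracket is nonnegative by (7), and $\hat C^{\mathcal P}\to\infty$ as $T\to\infty$. Thus $\rho^{\mathcal P}\ge1+\gamma$.

*Part (c).* By Theorem 1(c),
$$\frac1{\rho^*-1}=\frac K\ell-1\ge\alpha+\beta+\frac WM .$$
This exceeds both $\alpha$ and $\beta$. Put $\Sigma=\bar a+\bar b$, so that $M-\Sigma=\min\{a,W\}+\min\{b,W\}-W\le b$. Using $\alpha\ge b/a>b/M$ and $\bar b\ge W$, we get
$$\frac W\Sigma-\frac WM\le\frac{Wb}{M\Sigma}<\frac{\alpha\bar b}{\Sigma}.$$
Therefore $(W+\alpha\bar a+\beta\bar b)/\Sigma<\alpha+\beta+W/M$. So $\rho^*-1$ is smaller than each of the three terms defining $R(\bar a,\bar b)$. ∎

### 8.4 Proof of Theorem 4

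*Part (a).* On full and empty slots, the cost of a menu schedule is (1), with $f_t$ equal to its level. Extra levels can only lower the offline cost. Lemma 3 therefore gives the lower bound.

For the upper bound, let $\rho\ge\rho^*$ and $w_j=\phi_j-\phi_{j-1}$. Define
$$y_t^j=\min\Big\{1,\ \frac{(x_t-\kappa_L-\phi_{j-1}\Delta\kappa)^+}{w_j\Delta\kappa}\Big\},\qquad d_t^j=y_t^j\Delta\kappa-b .$$
Identify level $\phi_i$ with having layers $1,\dots,i$ at $H$ and the others at $L$. The cost of a menu schedule is then the $w_j$-weighted sum of the two-level costs of its layers on the inputs $d^j$. In particular, the menu optimum is at least $\sum_jw_j\hat C^{\rm OPT}(d^j)$.

Run RT$(\rho)$ on each $d^j$ with a common $\Theta$. In slot $t$, draw one uniform variable $V_t\in(0,1]$, and set $\tilde d_t^j=a$ exactly when $V_t\le y_t^j$.

Since $y_t^j$ is nonincreasing in $j$, so are the counters. Since $p$ is nondecreasing, the layers at $H$ always form an initial segment, and so they define a level of the menu. Apply Lemma 5 to each layer and sum with the weights $w_j$, which add to 1.

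*Part (b).* Let $\bar\phi_t$ be the expected level of the policy in (a), with $\rho=\rho^*$. It is a deterministic function of $x_1,\dots,x_{t-1}$. The slot cost
$$c_L+\phi b+(x_t-\kappa_L-\phi\Delta\kappa)^+$$
and the switch cost are convex in the levels. By Jensen's inequality, the fractional schedule $\bar\phi$ costs no more than that policy does in expectation.

Set layer $j$ to $H$ when $\bar\phi_t\ge\phi_j$, set it to $L$ when $\bar\phi_t\le\phi_{j-1}$, and otherwise leave it unchanged. This always selects a menu level within $w$ of $\bar\phi_t$.

Each upward switch of layer $j$ completes a separate upward crossing of $[\phi_{j-1},\phi_j]$ by $\bar\phi$. So the closed-out switch cost does not increase. The slot cost is $\max\{a,b\}$-Lipschitz in $\phi$, so the other costs increase by at most $Tw\max\{a,b\}$ in total. The result follows from $\hat C^{\rm OPT}\ge c_LT$. ∎
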